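\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\newcommand{\ug}{\underline{g}}

\title{\textsf{The constant in the G\"unt\"urk--Thao theorem:\\
reflection groups, Diophantine angles,\\ and polyhedral cones}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
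G\"unt\"urk and Thao showed that relaxed projections onto a finite innately
regular collection of subspaces, applied in any order with parameters in
$[\lambda,2-\lambda]$, have step lengths whose $\gamma$th powers are summable.
Bauschke and Tung obtained the same conclusion for polyhedral cones. We study
how fast the worst-case sum grows as $\lambda\downarrow0$, for $0<\gamma<2$.

We compute the (upper) growth exponent for every finite collection of
hyperplanes through the origin. It is determined by the reflection groups of
subcollections and by Diophantine properties of the angles. For the length
($\gamma=1$), the exponents of such collections form the set
$\{1\}\cup[\frac43,\frac32]\cup[\frac{11}6,2]\cup[\frac73,\frac52]\cup\cdots$.
The value $1$ characterizes finite reflection groups, and almost every
collection of at least $d$ such hyperplanes in $\RR^d$, $d\geq3$, has exponent
$\frac d2+\frac13$. For $m\geq2$ polyhedral cones, the largest possible
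exponent is $1+(m-1)(1-\gamma/2)$. It is attained by rational cones in
$\RR^{m+2}$, but not by $m$ rational subspaces of any $\RR^d$.
\end{abstract}

{\small\noindent
\textbf{2020 Mathematics Subject Classification:}
Primary 47H09, 65F10; Secondary 11J82, 20F55, 90C25.

\noindent\textbf{Keywords:}
finite-length trajectory, irrationality exponent, Kaczmarz method,
polyhedral cone, reflection group, relaxed projections,
Solovay--Kitaev theorem.}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space,\quad $\gamma\in\left]0,2\right[$,\quad
$\beta:=1-\gamma/2$,}}
\end{equation}
and that
\begin{equation}
\boxed{\text{$\cC$ is a finite collection of nonempty closed convex cones in $X$.}}
\end{equation}
Write $P_C$ for the projector onto $C$, $d_C$ for the distance to $C$, and
$R_{C,\mu}:=(1-\mu)\Id+\mu P_C$. For $\lambda\in\left]0,1\right]$, a
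\emph{$\lambda$-orbit} of $\cC$ is a finite sequence $x^{(0)},\dots,x^{(N)}$
such that
\begin{equation}
x^{(n+1)}=R_{C_n,\lambda_n}x^{(n)},\quad\text{where $C_n\in\cC$ and
$\lambda_n\in[\lambda,2-\lambda]$.}
\end{equation}
Taking the first supremum over all $\lambda$-orbits that start at $x$, we set
\begin{equation}
g_{\cC,\lambda}(x):=\sup\sum_{n}\norm{x^{(n+1)}-x^{(n)}}^\gamma
\quad\text{and}\quad
G_\cC(\lambda):=\sup_{\norm{x}\leq1}g_{\cC,\lambda}(x).
\end{equation}

A collection of closed subspaces is \emph{innately regular} if the orthogonal
complements of the members of each subcollection have a closed sum. A cone is
\emph{polyhedral} if it is defined by finitely many homogeneous linear
inequalities; in $\RR^d$, we call it \emph{rational} if these can be chosen
with rational coefficients. The next result combines \cite[Theorem~1.1]{GT}
and \cite[Theorem~3.2]{BT}; it holds for all $\gamma>0$.

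\begin{fact}[G\"unt\"urk and Thao; Bauschke and Tung]\label{f:GT}
If $\cC$ is an innately regular collection of closed subspaces, or a collection
of polyhedral cones, then $g_{\cC,\lambda}$ is finite everywhere; in fact,
$G_\cC(\lambda)<+\infty$.
\end{fact}

The uniformity is explicit in \cite{GT}, and it passes to cones through the
reduction to spans of faces in \cite{BT}. Bauschke and Tung show by examples
that neither innate regularity nor polyhedrality may be dropped. This leaves
the third hypothesis, that the parameters stay away from $0$ and $2$. We measure
its role by the exponent
\begin{equation}
e_\gamma(\cC):=\limsup_{\lambda\downarrow0}
\frac{\ln G_\cC(\lambda)}{\ln(1/\lambda)}.
\end{equation}
The induction in \cite{GT} loses a factor of order $1/\lambda$ per subspace, and
so gives $e_\gamma\leq m$ for $m$ subspaces. For cones, the argument of
\cite{BT} replaces $m$ by the number of spans of faces. A single hyperplane
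has exponent $1$. We know of no published lower bound beyond this one.

\emph{Our aim is to find the true exponent: for each individual collection of
hyperplanes, and in the worst case for polyhedral cones.}

We obtain the following results.
\begin{itemize}
\item Theorem~\ref{t:main}, the main result, is a formula for $e_\gamma$ that
covers every finite collection of hyperplanes through the origin, i.e., the
relaxed Kaczmarz method with arbitrary order. Each dimension after the first
contributes an amount that depends on whether a certain reflection group is
finite, infinite and planar, or infinite of higher rank.
\item For such collections in $\RR^d$, the values of $e_1$ are exactly
\begin{equation}\label{e:spectrum}
\{1\}\cup\bigcup_{k=2}^d\Big[\frac k2+\frac13,\ \frac k2+\frac12\Big]
\end{equation}
(Corollary~\ref{c:spectrum}). For instance, two lines at angle $\pi\alpha$ in
the plane have $e_1=1$ if $\alpha$ is rational, $e_1=4/3$ for almost all
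$\alpha$, and $e_1=3/2$ if $\alpha$ is a Liouville number.
\item If $m\geq d\geq3$, then for almost every choice of $m$ hyperplanes through
the origin of $\RR^d$ the worst-case length is $\lambda^{-d/2-1/3+o(1)}$
(Corollary~\ref{c:generic}).
\item For each $m\geq2$, we construct $m$ rational polyhedral cones that meet
the general bound $G_\cC(\lambda)=O(\lambda^{-1-(m-1)\beta})$ of
Corollary~\ref{c:upper}, up to logarithms, for all small $\lambda$
(Theorem~\ref{t:cones}). Any $m$ rational subspaces have a strictly smaller
exponent (Proposition~\ref{p:rational}).
\end{itemize}

The mechanism is as follows. With the parameter $2-\lambda$, a unit vector at
distance $\delta$ from a hyperplane can hop across it about $1/\lambda$ times
while its squared norm drops by only $\delta^2$. To repeat this, it must be
moved off the hyperplane again, and doing so with $k$ near-reflections costs
about $k\lambda$. What matters, therefore, is how few reflections suffice to
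produce a small nonzero displacement.

Sections~\ref{s:cones} and~\ref{s:hyper} contain the upper bounds, and
Section~\ref{s:lower} the lower bounds for hyperplanes. They are combined in
Section~\ref{s:main}. The extremal cones appear in Section~\ref{s:last}.

For background on projectors, see \cite{BC}. Constants implied by $\lesssim$ and
$\gtrsim$ may depend on the collection and on fixed exponents such as $\gamma$,
but never on $\lambda$ or on the orbit.

\section{A general upper bound for polyhedral cones}\label{s:cones}

Here we suppose that
\begin{equation}
\boxed{\text{every cone in $\cC$ is polyhedral.}}
\end{equation}
Along a $\lambda$-orbit, put $d_n:=d_{C_n}(x^{(n)})$,
$\ell_n:=\norm{x^{(n)}}^2-\norm{x^{(n+1)}}^2$, and $\ell:=\sum_n\ell_n$. For a
closed convex cone $C$, the vector $x-P_Cx$ is orthogonal to $P_Cx$ and has a
nonpositive inner product with each $z\in C$. Hence
\begin{gather}
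\ell_n=\lambda_n(2-\lambda_n)d_n^2\geq\lambda d_n^2,\label{e:loss}\\
(\forall z\in C_n)\quad
\norm{x^{(n+1)}-z}^2\leq\norm{x^{(n)}-z}^2-\ell_n.\label{e:fejer}
\end{gather}
Let $A_\cC(\lambda)\in[0,+\infty]$ be the least constant such that all
$\lambda$-orbits satisfy
\begin{equation}
\sum_nd_n^\gamma\leq A_\cC(\lambda)\,\ell^{\gamma/2}.
\end{equation}
Then $G_\cC\leq2^\gamma A_\cC$. The empty collection has intersection $X$, and
$A_\cC=0$ whenever $\bigcap\cC=X$.

Lemma~\ref{l:regular} and the block decomposition below are adapted from
\cite{GT}. The gain over \cite{GT} comes from measuring each block by its loss
$\ell$ instead of by its starting point.

\begin{lemma}\label{l:sum}
Let $s\in\left]0,1\right[$, $q\in\left]0,1\right]$, $E_1,\dots,E_B\geq0$, and
$T_b:=E_b+\dots+E_B$. If $E_b\geq qT_b$ for all $b<B$, then
$\sum_bE_b^s\leq s^{-1}q^{s-1}T_1^s$.
\end{lemma}
\begin{proof}
The hypothesis also holds for $b=B$. Set $T_{B+1}:=0$. If $T_b>0$, then
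$E_b^s\leq q^{s-1}E_bT_b^{s-1}\leq q^{s-1}\int_{T_{b+1}}^{T_b}t^{s-1}\,dt$.
Now sum over $b$.
\end{proof}

\begin{lemma}\label{l:regular}
There exists $\kappa\geq1$, depending only on $\cC$, such that every
$\lambda$-orbit satisfies $d_S(x^{(0)})\leq\kappa\max_nd_n$, where
$S:=\bigcap_nC_n$.
\end{lemma}
\begin{proof}
Hoffman's error bound \cite{Hoffman}, applied in the span of the finitely many
defining normals, gives $\kappa_0\geq1$ with
$d_{\bigcap\cC'}\leq\kappa_0\max_{C\in\cC'}d_C$ for all nonempty
$\cC'\subseteq\cC$. List the cones used in order of first appearance. Let $r_j$
be the distance from $x^{(0)}$ to the intersection of the first $j$ of them, so
that $r_0=0$. If the next cone first appears at step $n$, then
$\norm{x^{(n)}-x^{(0)}}\leq2r_j$ by \eqref{e:fejer}. Thus
$r_{j+1}\leq\kappa_0(2r_j+d_n)$, and $\kappa:=(3\kappa_0)^{|\cC|}$ works.
\end{proof}

\begin{proposition}\label{p:rec}
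Suppose that $S:=\bigcap\cC\neq X$. Then
\begin{equation}
A_\cC(\lambda)\lesssim\lambda^{-\beta}\big(\lambda^{-\gamma/2}+A'\big),
\quad\text{where }
A':=\max\big\{A_{\cC'}(\lambda)\bigm|\cC'\subseteq\cC,\
\textstyle\bigcap\cC'\neq S\big\}.
\end{equation}
\end{proposition}
\begin{proof}
Split the steps of an orbit into consecutive blocks, closing a block as soon as
the cones used in it have intersection $S$. Only the final block may fail to be
closed. Let $E_b$ be the sum of the $\ell_n$ over block $b$. Without its last
step, a block uses cones whose intersection is not $S$. Using \eqref{e:loss} for
the last step, we see that block $b$ contributes at most
$(A'+\lambda^{-\gamma/2})E_b^{\gamma/2}$ to $\sum_nd_n^\gamma$. If block $b$ is
closed and starts at $x$, then \eqref{e:fejer}, Lemma~\ref{l:regular}, and
\eqref{e:loss} give
\[
T_b\leq d_S(x)^2\leq\kappa^2E_b/\lambda.
\]
Apply Lemma~\ref{l:sum} with $s=\gamma/2$ and $q=\lambda/\kappa^2$.
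\end{proof}

\begin{corollary}\label{c:upper}
If $\cC$ consists of $m\geq1$ polyhedral cones, then
$G_\cC(\lambda)\lesssim A_\cC(\lambda)\lesssim\lambda^{-1-(m-1)\beta}$.
\end{corollary}
\begin{proof}
Use Proposition~\ref{p:rec}, induction on $m$, and $\beta+\gamma/2=1$.
\end{proof}

\section{Sharper upper bounds for hyperplanes}\label{s:hyper}

In Sections~\ref{s:hyper}--\ref{s:main}, $\cN$ is a nonempty finite set of unit
vectors in $X$, no two of them parallel, and
\begin{equation}
\boxed{\cH:=\{a^\perp\mid a\in\cN\}.}
\end{equation}

\subsection*{Connected flats and their weights}

A nonempty subset of $\cN$ is \emph{connected} if it cannot be split into two
nonempty mutually orthogonal parts. Its span $V$ is then called a
\emph{connected flat}. Note that $\cN\cap V$ is connected as well. We put
$\cH_V:=\{a^\perp\mid a\in\cN\cap V\}$ and $A_V:=A_{\cH_V}$. Orbits of $\cH_V$
do not change the component in $V^\perp$, so we regard $\cH_V$ as a collection of
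hyperplanes of $V$. Let $W_V\subseteq O(V)$ be the group generated by the
reflections in these hyperplanes, and let $|w|$ be the least number of such
reflections with product $w$.

If $V'\subsetneq V$ are connected flats, then, because $\cN\cap V$ is connected,
\begin{equation}\label{e:extend}
\text{some $a\in(\cN\cap V)\smallsetminus V'$ is not orthogonal to $V'$,}
\end{equation}
and $V'+\RR a$ is again a connected flat. Hence $V'$ lies in a connected flat
of codimension one in $V$.

When $\dim V=2$ and $W_V$ is infinite, we define
\begin{equation}
\tau(V):=\sup\big\{t>0\bigm|0<\norm{w-\Id}\leq|w|^{-t}
\text{ for infinitely many }w\in W_V\big\}.
\end{equation}
The rotations in $W_V$ form a finitely generated infinite abelian group, so one
of them has infinite order. Dirichlet's approximation theorem, applied to its
powers, gives $\tau(V)\in[1,+\infty]$. If $\cH_V$ consists of two lines at angle
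$\pi\alpha$, then the rotation by $2\pi k\alpha$ has length $2|k|$, and so
$\tau(V)+1$ is the irrationality exponent of $\alpha$.

The \emph{weight} of a connected flat $V$ with $\dim V\geq2$ is
\begin{equation}\label{e:weight}
\omega(V):=\begin{cases}
\max\{1-\gamma,\,0\},&\text{if $W_V$ is finite;}\\[1mm]
\max\Big\{1-\gamma,\ \dfrac{(2-\gamma)\tau(V)}{2\tau(V)+1}\Big\},
&\text{if $W_V$ is infinite and $\dim V=2$;}\\[3mm]
\beta,&\text{if $W_V$ is infinite and $\dim V\geq3$.}
\end{cases}
\end{equation}
For $\tau(V)=+\infty$, the fraction is read as $\beta$. Finally, set
\begin{equation}
\Omega(V):=1+\max\sum_{j=2}^{k}\omega(V_j),
\end{equation}
where the maximum runs over all chains $V_1\subset\dots\subset V_k=V$ of
connected flats with $\dim V_j=j$.

\subsection*{Unfolding}

We remove over-relaxation by the unfolding device familiar from billiards.
Consider a $\lambda$-orbit of $\cH_V$ in $V$, and let $s_n$ be the reflection in
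$C_n$. Put $w_0:=\Id$, and let $w_{n+1}:=s_nw_n$ if $\lambda_n>1$ and
$w_{n+1}:=w_n$ otherwise. Define
\[
y^{(n)}:=w_n^{-1}x^{(n)},\qquad M_n:=w_n^{-1}C_n,\qquad
\mu_n:=\min\{\lambda_n,2-\lambda_n\}\in[\lambda,1].
\]
Since $s_nR_{C_n,\lambda_n}=R_{C_n,2-\lambda_n}$, we have
\begin{equation}\label{e:unfold}
\begin{gathered}
y^{(n+1)}=R_{M_n,\mu_n}y^{(n)},\qquad\norm{y^{(n)}}=\norm{x^{(n)}},\qquad
d_{M_n}(y^{(n)})=d_n,\\
\norm{y^{(n+1)}-y^{(n)}}=\mu_nd_n,\qquad\ell_n\geq\mu_nd_n^2.
\end{gathered}
\end{equation}

\begin{proposition}[finite groups]\label{p:finite}
If $V$ is a connected flat and $W_V$ is finite, then
$A_V(\lambda)\lesssim\lambda^{-1-(\dim V-1)\max\{1-\gamma,0\}}$.
\end{proposition}
\begin{proof}
We write the unfolded orbit as an average of unrelaxed ones; a similar convexity
argument is used in \cite[Corollary~4.4]{BT2}. Let $Y^{(0)}:=y^{(0)}$.
Independently for each $n$, let $Y^{(n+1)}:=P_{M_n}Y^{(n)}$ with probability
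$\mu_n$, and $Y^{(n+1)}:=Y^{(n)}$ otherwise. By linearity, $Y^{(n)}$ has mean
$y^{(n)}$. The $M_n$ belong to the finite collection
$\{wH\mid w\in W_V,\,H\in\cH_V\}$. Corollary~\ref{c:upper} for that collection,
with $\gamma$ and $\lambda$ both equal to $1$, yields
\[
\sum_n\norm{Y^{(n+1)}-Y^{(n)}}\lesssim
\big(\norm{y^{(0)}}^2-\norm{Y^{(N)}}^2\big)^{1/2}.
\]
Taking expectations and using Jensen's inequality on both sides, we obtain
\begin{equation}\label{e:length}
\lambda\sum_nd_n\leq\sum_n\norm{y^{(n+1)}-y^{(n)}}\lesssim\ell^{1/2}.
\end{equation}
If $\gamma\geq1$, then H\"older's inequality, \eqref{e:length}, and
\eqref{e:loss} give
\[
\sum_nd_n^\gamma\leq\Big(\sum_nd_n\Big)^{2-\gamma}
\Big(\sum_nd_n^2\Big)^{\gamma-1}\lesssim\lambda^{-1}\ell^{\gamma/2}.
\]

Now let $\gamma<1$. We claim that if the normals of $\cC\subseteq\cH_V$ span a
space of dimension at most $j$, then all $\lambda$-orbits of $\cC$ satisfy
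\begin{equation}\label{e:claim}
\sum_nd_n^\gamma\lesssim\lambda^{-j(1-\gamma)}\Big(\sum_nd_n\Big)^\gamma.
\end{equation}
For $j=0$ there are no steps. For $j\geq1$, form the blocks of
Proposition~\ref{p:rec}, but let $E_b$ be the sum of the $d_n$ over block $b$.
By induction, this block contributes
$\lesssim\lambda^{-(j-1)(1-\gamma)}E_b^\gamma$. If it is closed and starts at
$x$, then \eqref{e:length}, \eqref{e:fejer}, and Lemma~\ref{l:regular} give
$\lambda T_b\lesssim d_{\bigcap\cC}(x)\lesssim E_b$. Lemma~\ref{l:sum} with
$s=\gamma$ proves \eqref{e:claim}. It remains to take $j=\dim V$ and to use
\eqref{e:length} once more.
\end{proof}

\subsection*{Lines in a plane}

\begin{proposition}[infinite planar groups]\label{p:plane}
Let $V$ be a connected flat with $\dim V=2$ and $W_V$ infinite, and let
$\tau(V)<t<+\infty$. Put
\[
\delta:=\lambda^{t/(2t+1)}\quad\text{and}\quad
\Psi:=\max\{\lambda^{\gamma-1},\delta^{\gamma-2}\}.
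\]
Then $A_V(\lambda)\lesssim\Psi/\lambda$.
\end{proposition}
\begin{proof}
Note that $(\lambda/\delta^2)^t=\delta$, and that
$\norm{w-\Id}\gtrsim|w|^{-t}$ for all $w\in W_V\smallsetminus\{\Id\}$. If
$\sigma,\sigma'$ are the reflections in lines $M,M'$ through the origin, then
$\sigma\sigma'$ is a rotation of the plane, and therefore
\begin{equation}\label{e:twolines}
\norm{\sigma\sigma'-\Id}\,\norm{y}=\norm{\sigma'y-\sigma y}
\leq2d_M(y)+2d_{M'}(y).
\end{equation}

\emph{Step 1: distinct unfolded lines are separated.}
Write $\ell_{i,j}:=\ell_i+\dots+\ell_j$. We show that there is a constant $c>0$
with the following property. If all points of an orbit have norm at least $1/2$,
if $i<j$, and if $M_i\neq M_j$, then
\begin{equation}\label{e:sep}
\ell_{i,j}\geq c\lambda\quad\text{and}\quad
d_{M_i}(y^{(j)})+d_j\geq c\,(\lambda/\ell_{i,j})^t.
\end{equation}
Let $k$ be the number of $n\in\{i,\dots,j-1\}$ with $C_n\neq C_{n+1}$. For each
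such $n$, \eqref{e:twolines} gives
$d_n+d_{n+1}\geq d_{C_n}(x^{(n+1)})+d_{C_{n+1}}(x^{(n+1)})\gtrsim1$. Thus
$\ell_{i,j}\gtrsim\lambda k$ by \eqref{e:loss}. The reflection in $M_n$ is
$\sigma_n=w_n^{-1}s_nw_n=w_{n+1}^{-1}s_nw_{n+1}$. Hence $\sigma_n\sigma_{n+1}$
is conjugate in $O(V)$ to the rotation $s_ns_{n+1}$, and so equals $s_ns_{n+1}$
or $s_{n+1}s_n$. Telescoping gives $|\sigma_i\sigma_j|\leq2k$. As
$\sigma_i\sigma_j\neq\Id$, we get $k\geq1$ and
$\norm{\sigma_i\sigma_j-\Id}\gtrsim k^{-t}\gtrsim(\lambda/\ell_{i,j})^t$.
Now \eqref{e:sep} follows from \eqref{e:twolines}.

\emph{Step 2: orbits with small loss.}
Fix $\eta\in\left]0,1/2\right]$ with $c\eta^{-t}\geq3$. We prove that
\begin{equation}\label{e:short}
\ell\leq\eta\delta^2\norm{x^{(0)}}^2\quad\Rightarrow\quad
\lambda\sum_nd_n^\gamma\lesssim\Psi\delta^{2-\gamma}\ell^{\gamma/2}.
\end{equation}
By homogeneity, let $\norm{x^{(0)}}=1$; then Step~1 applies. Since
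$\ell\leq\delta^2$ and $\Psi\delta^{2-\gamma}\geq1$, it suffices to show that
$\lambda\sum_nd_n^\gamma\lesssim\ell^{\gamma/2}+\Psi\ell$. By \eqref{e:loss},
the steps with $d_n\geq\delta$ contribute at most
$\delta^{\gamma-2}\ell\leq\Psi\ell$ to the left side. If there are other steps,
let $p$ be the first index with $d_p<\delta$, and set
\[
h_n:=d_{M_p}(y^{(n)})\quad\text{and}\quad J:=\{n\geq p\mid M_n=M_p\}.
\]
Suppose that $n>p$, $n\notin J$, and $h_n\leq2\delta$. Then \eqref{e:sep} gives
$h_n+d_n\geq c\eta^{-t}\delta\geq3\delta$, and so, by \eqref{e:unfold},
\begin{equation}\label{e:far}
d_n\geq\delta\quad\text{and}\quad|h_{n+1}-h_n|\leq\ell_n/d_n\leq\ell_n/\delta.
\end{equation}
For $n\in J$, we have $h_n=d_n$ and $h_{n+1}=(1-\mu_n)h_n$. Induction now shows
that $h_n\leq\delta+\ell/\delta\leq2\delta$ for all $n\geq p$. Consequently,
\eqref{e:far} holds for every step $n>p$ outside $J$, and only the steps in $J$
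remain to be estimated.

For $n\in J$, we have
$\frac\gamma2\lambda d_n^\gamma\leq h_n^\gamma-h_{n+1}^\gamma$. With
$p':=1+\max J$, it follows that
\begin{equation}\label{e:tele}
\frac{\gamma\lambda}2\sum_{n\in J}d_n^\gamma\leq h_p^\gamma-h_{p'}^\gamma
+\sum_{(i,j)}\big(h_j^\gamma-h_{i+1}^\gamma\big),
\end{equation}
where $(i,j)$ runs over the pairs of successive elements of $J$ with $j>i+1$.
The difference $h_n^2-h_{n+1}^2$ equals $\ell_n$ on $J$, and it is at most
$4\ell_n$ off $J$ by \eqref{e:far}. Thus $h_p^2\leq h_{p'}^2+4\ell$, which gives
$h_p^\gamma-h_{p'}^\gamma\leq(4\ell)^{\gamma/2}$.

Fix a pair $(i,j)$ and put $L:=\ell_{i,j-1}$. These numbers add up to at most
$\ell$, so it is enough to prove that
$h_j^\gamma-h_{i+1}^\gamma\lesssim\Psi L$. If $\gamma\geq1$, then \eqref{e:far}
yields
\[
h_j^\gamma-h_{i+1}^\gamma\leq\gamma(2\delta)^{\gamma-1}L/\delta\lesssim\Psi L.
\]
Let $\gamma<1$. For $i<n<j$, \eqref{e:far} and \eqref{e:sep} give
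$3d_n\geq h_n+d_n\geq c(\lambda/L)^t$. Hence
$|h_j-h_{i+1}|\lesssim L(L/\lambda)^t$, and
\[
h_j^\gamma-h_{i+1}^\gamma\lesssim L\varphi(L),\quad\text{where }
\varphi(L):=L^{\gamma-1}(L/\lambda)^{t\gamma}.
\]
By \eqref{e:sep}, $c\lambda\leq L\leq\delta^2$. The function $\varphi$ is
monotone, with $\varphi(c\lambda)\lesssim\lambda^{\gamma-1}$ and
$\varphi(\delta^2)=\delta^{\gamma-2}$. So $\varphi(L)\lesssim\Psi$, and
\eqref{e:short} is proved.

\emph{Step 3: arbitrary orbits.}
Split the steps into blocks, closing a block that starts at $x$ as soon as its
loss $E_b$ exceeds $\eta\delta^2\norm{x}^2$. Apply \eqref{e:loss} to the last
step of a block and \eqref{e:short} to the rest. The block then contributes
$\lesssim\lambda^{-1}\Psi\delta^{2-\gamma}E_b^{\gamma/2}$ to $\sum_nd_n^\gamma$.
Since $T_b\leq\norm{x}^2$, Lemma~\ref{l:sum} with $q=\eta\delta^2$ gives
$\sum_bE_b^{\gamma/2}\lesssim\delta^{\gamma-2}\ell^{\gamma/2}$. This completes
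the proof.
\end{proof}

\begin{corollary}\label{c:hyperupper}
For every $\varepsilon>0$, we have
$A_\cH(\lambda)\lesssim\lambda^{-\max_V\Omega(V)-\varepsilon}$, where $V$ ranges
over the connected flats.
\end{corollary}
\begin{proof}
Let $\cC\subseteq\cH$, and let $U_1,\dots,U_r$ be the spans of the connected
components of its set of normals. These flats are mutually orthogonal. Project
an orbit of $\cC$ onto $U_i$ and delete the steps that belong to other
components. The result is an orbit of $\cH_{U_i}$, and the remaining steps keep
their values $d_n$ and $\ell_n$. Hence
\begin{equation}\label{e:split}
A_\cC\leq A_{U_1}+\dots+A_{U_r}.
\end{equation}
So it suffices to prove $A_V(\lambda)\lesssim\lambda^{-\Omega(V)-\varepsilon}$,
which we do by induction on $\dim V$. If $W_V$ is finite, in particular if
$\dim V=1$, this is Proposition~\ref{p:finite}. If $W_V$ is infinite,
$\dim V=2$, and $\tau(V)<+\infty$, use Proposition~\ref{p:plane} with $t$ close
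to $\tau(V)$. In all other cases $\omega(V)=\beta$, and we apply
Proposition~\ref{p:rec} to $\cH_V$. The normals of each subcollection $\cC'$
occurring there do not span $V$. By \eqref{e:extend}, each of their components
lies in a connected flat $V'$ of codimension one in $V$. Since
$1\leq\Omega(V')\leq\Omega(V)-\beta$, the claim follows from \eqref{e:split} and
the induction hypothesis.
\end{proof}

\section{Lower bounds from returning orbits}\label{s:lower}

We rely on two results about groups. The first is from \cite{EP}.

\begin{fact}[Eaton and Perlman]\label{f:EP}
A subgroup of $O(d)$ that is generated by reflections in hyperplanes, is
infinite, and acts irreducibly on $\RR^d$ is dense in $O(d)$.
\end{fact}

The second is the Solovay--Kitaev theorem for the compact semisimple group
$SO(d)$, applied to the finitely generated dense subgroup $\Gamma\cap SO(d)$;
see \cite{Varju} and \cite[Theorem~1.2 and Section~2.2]{Kuperberg}.

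\begin{fact}[Solovay and Kitaev]\label{f:SK}
Let $d\geq3$, and let $\Gamma$ be a subgroup of $O(d)$ with a finite symmetric
generating set. Suppose that the closure of $\Gamma$ contains $SO(d)$. Then
there exist $c,\nu>0$ such that, for all $\varepsilon\in\left]0,1/2\right]$,
every element of $SO(d)$ is within $\varepsilon$ of a product of at most
$c\ln^\nu(1/\varepsilon)$ generators.
\end{fact}

For a closed convex cone $C$ and $\mu\in[0,2]$, the map $R_{C,\mu}$ is
nonexpansive and fixes $0$. Moreover,
$\norm{R_{C,2-\lambda}x-R_{C,2}x}\leq\lambda\norm{x}$. Consequently, if $T$ is a
product of $k$ reflectors $R_{C,2}$, then replacing each parameter $2$ by
$2-\lambda$ gives
\begin{equation}\label{e:shadow}
\text{a $\lambda$-orbit from $x$ to a point within $k\lambda\norm{x}$ of $Tx$.}
\end{equation}

We state the next lemma for cones because it is needed again in
Section~\ref{s:last}.

\begin{lemma}\label{l:return}
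Let $\cC$ consist of polyhedral cones in a Euclidean space, and let
$\cC'\subseteq\cC$ satisfy $\bigcap\cC'=\RR u$, where $\norm{u}=1$. Write
$g:=g_{\cC,\lambda}$ and $g':=g_{\cC',\lambda}$, and let $v\perp u$.
\begin{enumerate}
\item[\rm(i)] $g(\rho u+v)\geq g'(v)+g(\rho u)$ for every $\rho\in\RR$.
\item[\rm(ii)] If $0\leq\rho<1$ and some $\lambda$-orbit of $\cC$ leads from $u$
to $\rho u+v$, then $g(u)\geq g'(v)/(1-\rho^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $g$ is finite by Corollary~\ref{c:upper} and positively homogeneous
of degree $\gamma$. As a supremum of continuous functions, it is lower
semicontinuous.

(i): For $C\in\cC'$, the projector $P_C$ commutes with translations along $u$
and maps $u^\perp$ into itself. Translate any orbit of $\cC'$ starting at $v$ by
$\rho u$, and continue it by cyclic projections onto the members of $\cC'$. These
converge to a point of $\bigcap\cC'$ (see \cite{Bregman}), which must be
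$\rho u$. The claim follows by lower semicontinuity.

(ii): By (i), $g(u)\geq g(\rho u+v)\geq g'(v)+\rho^\gamma g(u)$, and
$\rho^\gamma\geq\rho^2$.
\end{proof}

For a connected flat $V$, set
$\ug_V(\lambda):=\inf\{g_{\cH_V,\lambda}(x)\mid x\in V,\ \norm{x}=1\}$. If
$\dim V=1$, then the constant parameter $2-\lambda$ shows that
\begin{equation}\label{e:base}
\ug_V(\lambda)\geq\frac{(2-\lambda)^\gamma}{1-(1-\lambda)^\gamma}
\geq\frac1{2\lambda}.
\end{equation}

\begin{proposition}\label{p:lower}
Let $V'\subset V$ be connected flats with $\dim V=\dim V'+1$, and let
$\varepsilon>0$. Then
\begin{equation}\label{e:gain}
\ug_V(\lambda)\gtrsim\lambda^{-\omega(V)+\varepsilon}\,\ug_{V'}(\lambda)
\end{equation}
along some sequence $\lambda\downarrow0$. Unless $\dim V=2$, $W_V$ is infinite,
and $\tau(V)>1$, the estimate holds for all small $\lambda$.
\end{proposition}
\begin{proof}
We work in $V$. Let $u\in V$ be a unit vector orthogonal to $V'$, so that
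Lemma~\ref{l:return} applies to $\cH_{V'}\subseteq\cH_V$.

A subspace $U\neq\{0\}$ of $V$ that is invariant under the projectors of
$\cH_V$, or equivalently under $W_V$, contains every $a\in\cN\cap V$ that is not
orthogonal to $U$. Since $\cN\cap V$ is connected and spans $V$, we get $U=V$.
So $W_V$ is irreducible, and for each unit vector $x\in V$ some product $Q$ of
projectors (possibly empty) has $\scal{Qx}{u}\neq0$. By compactness of the
sphere, we can arrange that $|\scal{Qx}{u}|\gtrsim1$ uniformly in $x$. As
$g_{\cH_V,\lambda}$ is even, Lemma~\ref{l:return}(i) yields
$\ug_V(\lambda)\gtrsim g_{\cH_V,\lambda}(u)$. By Lemma~\ref{l:return}(ii), every
$\lambda$-orbit from $u$ to $\rho u+v$, with $v\in V'$ and $0\leq\rho<1$, gives
\begin{equation}\label{e:pump}
\ug_V(\lambda)\gtrsim\frac{\norm{v}^\gamma}{1-\rho}\,\ug_{V'}(\lambda).
\end{equation}

First take $a$ from \eqref{e:extend}, and consider the single step
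$u\mapsto u-\mu\scal{a}{u}a$ with $\mu\in\{\lambda,1\}$. Both $\norm{v}$ and
$1-\rho$ are fixed positive multiples of $\mu$. Hence
\begin{equation}\label{e:drift}
\ug_V(\lambda)\gtrsim\lambda^{-\max\{1-\gamma,0\}}\,\ug_{V'}(\lambda),
\end{equation}
which settles the case of finite $W_V$.

Next, suppose that $w\in W_V$ satisfies $0<\delta:=\norm{wu-u}\leq1$ and
$\lambda|w|\leq\delta/4$. Then $\scal{wu}{u}=1-\delta^2/2$ and
$\norm{P_{V'}wu}\geq\sqrt3\,\delta/2$. By \eqref{e:shadow}, there is an orbit
with $\norm{v}\geq\delta/2$ and $1-\rho\leq\delta^2/2+\lambda|w|<1$. Also
$\rho<1$, since $\rho^2+\norm{v}^2\leq1$. Thus \eqref{e:pump} gives
\begin{equation}\label{e:word}
\ug_V(\lambda)\gtrsim\frac{\delta^\gamma}{\delta^2+\lambda|w|}\,
\ug_{V'}(\lambda).
\end{equation}
It remains to choose $w$ when $W_V$ is infinite. In each case below, the two
conditions on $w$ hold once $\lambda$ is small.

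\emph{Case 1: $\dim V\geq3$.} By Facts~\ref{f:EP} and~\ref{f:SK}, some $w$ with
$|w|\lesssim\ln^\nu(1/\lambda)$ is within $\sqrt\lambda/2$ of a rotation that
moves $u$ by exactly $\sqrt\lambda$. Then
$\sqrt\lambda/2\leq\delta\leq2\sqrt\lambda$, and the fraction in \eqref{e:word}
is $\gtrsim\lambda^{-\beta}/\ln^\nu(1/\lambda)$.

\emph{Case 2: $\dim V=2$.} Let $0<t<\tau(V)$. There are rotations $w\in W_V$
with $|w|\to\infty$ and $0<\delta=\norm{w-\Id}\leq|w|^{-t}$. For
$\lambda:=\delta^{2+1/t}$, we have $\lambda|w|\leq\delta^2$, so the fraction is
at least $\frac12\lambda^{-(2-\gamma)t/(2t+1)}$. Take $t$ close to $\tau(V)$ and
recall \eqref{e:drift}.

\emph{Case 3: $\dim V=2$, $\tau(V)=1$, and $\lambda$ is arbitrary and small.}
Fix a rotation $r\in W_V$ of infinite order, and let $1<t<2$. Dirichlet's theorem
gives $1\leq k\leq\lambda^{-1/3}$ such that $w:=r^k$ has
$\delta\leq2\pi\lambda^{1/3}$. We also have $\lambda|w|\lesssim\lambda^{2/3}$
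and $\delta\gtrsim|w|^{-t}\gtrsim\lambda^{t/3}$. So the fraction is
$\gtrsim\lambda^{-(2-t\gamma)/3}$. Take $t$ close to $1$ and recall
\eqref{e:drift}.
\end{proof}

\section{The exact exponent for hyperplanes}\label{s:main}

The upper and lower bounds now meet.

\begin{theorem}[main result]\label{t:main}
Let $\cH$ be a nonempty finite collection of closed hyperplanes through the
origin of $X$, and let $\gamma\in\left]0,2\right[$. With the weights
\eqref{e:weight}, we have
\begin{equation}\label{e:main}
e_\gamma(\cH)=1+\max\sum_{j=2}^k\omega(V_j),
\end{equation}
where the maximum is over all $k\geq1$ and all chains
$V_1\subset\dots\subset V_k$ of connected flats with $\dim V_j=j$. If
$\tau(V)=1$ for every two-dimensional connected flat $V$ with infinite $W_V$,
then $G_\cH(\lambda)=\lambda^{-e_\gamma(\cH)+o(1)}$ as $\lambda\downarrow0$.
\end{theorem}
\begin{proof}
Corollary~\ref{c:hyperupper} gives the upper bound, for all $\lambda$. For the
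lower bound, take a maximizing chain. Start with \eqref{e:base}, apply
\eqref{e:gain} along the chain, and use $G_\cH\geq\ug_{V_k}$. Only the step from
$V_1$ to $V_2$ can require passing to a sequence of values of $\lambda$, and
under the additional hypothesis it does not.
\end{proof}

Recall that almost every real number has irrationality exponent $2$, and that
every element of $[2,+\infty]$ is the irrationality exponent of some number
(see \cite{Bugeaud}).

\begin{corollary}[the possible exponents of the length]\label{c:spectrum}
We have $e_1(\cH)=1$ if and only if the reflections in the members of $\cH$
generate a finite group. As $\cH$ varies in $X=\RR^d$, the values of $e_1(\cH)$
are exactly those in \eqref{e:spectrum}.
\end{corollary}
\begin{proof}
Let $\gamma=1$. Then $\omega(V)=0$ exactly when $W_V$ is finite. The group of
$\cH$ is the direct product of the groups $W_V$, where $V$ runs over the spans
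of the components of $\cN$. This gives the first claim.

In any chain, $\omega(V_2)\in\{0\}\cup[\frac13,\frac12]$, and
$\omega(V_j)\in\{0,\frac12\}$ for $j\geq3$. Hence $e_1(\cH)$ belongs to
\eqref{e:spectrum}. Conversely, let $2\leq k\leq d$ and $\tau\in[1,+\infty]$.
Choose unit vectors $a_1,a_2$ at an angle $\pi\alpha$, where $\alpha$ has
irrationality exponent $\tau+1$. For almost all unit vectors $a_3,\dots,a_k$,
the vectors $a_1,\dots,a_k$ are linearly independent, and each of the other
angles between them, divided by $\pi$, has irrationality exponent $2$. Then
\eqref{e:main} gives $e_1=\frac k2+\frac{\tau}{2\tau+1}$, which sweeps out
$[\frac k2+\frac13,\frac k2+\frac12]$.
\end{proof}

\begin{corollary}[typical hyperplanes]\label{c:generic}
Let $m\geq d\geq3$. For almost every choice of $m$ unit normals in $\RR^d$, we
have $G_\cH(\lambda)=\lambda^{-e+o(1)}$ as $\lambda\downarrow0$, where
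\[
e=1+\max\Big\{1-\gamma,\frac{2-\gamma}3\Big\}+(d-2)\Big(1-\frac\gamma2\Big).
\]
In particular, $e=\frac d2+\frac13$ when $\gamma=1$.
\end{corollary}
\begin{proof}
Almost surely, any $d$ of the normals are linearly independent, and every angle
between two of them, divided by $\pi$, has irrationality exponent $2$. Then all
nonempty sets of normals are connected, and all flats of dimension at least two
have infinite groups. Each two-dimensional flat contains exactly two normals and
has $\tau=1$. Apply Theorem~\ref{t:main}.
\end{proof}

\section{Impossibility to lower the exponent for rational polyhedral cones}
\label{s:last}

Two subspaces generate a dihedral group, in which small displacements are cheap
only if the angles are very well approximable. A cone has several faces, and we
use this to make two cones imitate a dense group of rotations of $\RR^3$.

Write the points of $X_0:=\RR\times\RR^3$ as $(\xi,y)$. Our first collection
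$\cC_0$ consists of
\begin{equation}
L:=\RR\,(0,5,3,4)\quad\text{and}\quad
K:=\{(\xi,y)\mid y_3=0,\ |y_2|\leq\xi\}.
\end{equation}
Note that $L\cap K=\{0\}$.

\begin{proposition}\label{p:rotate}
There exists $\nu>0$ such that the following holds, with
$\Lambda:=\ln^\nu(1/\lambda)$, for all small $\lambda$. If
$\norm{y'}=\norm{y}\leq\xi\leq2$, then some $\lambda$-orbit of $\cC_0$ leads
from $(\xi,y)$ to a point within $O(\lambda\Lambda)$ of $(\xi,y')$.
\end{proposition}
\begin{proof}
Let $\sigma:=\operatorname{diag}(1,1,-1)$, and let $h$ and $h'$ be the
half-turns of $\RR^3$ about $e_1=(1,0,0)$ and $(5,3,4)$, respectively. For
$\xi\geq\norm{y}$, we have $P_K(\xi,y)=(\xi,y_1,y_2,0)$ and
$P_K(-\xi,y)=(0,y_1,0,0)$. Also $R_{L,2}(\xi,y)=(-\xi,h'y)$. With $r:=hh'$, it
follows that
\begin{equation}\label{e:loops}
R_{K,2}(\xi,y)=(\xi,\sigma y)\quad\text{and}\quad
R_{K,2}R_{L,2}(\xi,y)=(\xi,ry)\quad\text{whenever }\xi\geq\norm{y}.
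\end{equation}
The axes of $h$ and $h'$ meet at the angle $\pi/4$, so $r$ is a quarter-turn
about $(0,4,-3)$. Thus $\sigma r\sigma$ is a quarter-turn about $(0,4,3)$, and
$r^2(\sigma r\sigma)^2$ is a rotation about $e_1$ by $\pm2\arccos(7/25)$. It has
infinite order, because $2\cdot7/25$ is not an algebraic integer. Hence the
closure of the group generated by $\sigma$ and $r$ contains all rotations about
the perpendicular axes $e_1$ and $re_1$, and therefore all of $SO(3)$.

Apply Fact~\ref{f:SK}, with $\varepsilon=\lambda$, to a rotation that takes $y$
to $y'$. Since $r^{-1}=r^3$, the resulting word is realized by $O(\Lambda)$
reflectors through \eqref{e:loops}. Now use \eqref{e:shadow}.
\end{proof}

To add more cones, put $f_0:=\frac1{13}(12,5,0,0)\in X_0$. For $j\geq1$, let
$X_j:=X_{j-1}\oplus\RR f_j$, where $f_j$ is a new coordinate unit vector, and set
\begin{equation}
\cC_j:=\{C\oplus\RR f_j\mid C\in\cC_{j-1}\}\cup\{(f_j-f_{j-1})^\perp\}.
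\end{equation}
Thus $\cC_j$ consists of $j+2$ rational polyhedral cones in $\RR^{j+4}$, and
$\bigcap\cC_j=\{0\}$ by induction.

\begin{theorem}[extremal rational cones]\label{t:cones}
Let $m\geq2$ and $\cC:=\cC_{m-2}$. Then, for all small $\lambda$,
\begin{equation}
\frac{\lambda^{-1-(m-1)\beta}}{\ln^{(m-1)\nu}(1/\lambda)}\lesssim
G_\cC(\lambda)\lesssim\lambda^{-1-(m-1)\beta}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{c:upper}. Put $\delta:=\sqrt\lambda$ and
$g_j:=g_{\cC_j,\lambda}$, and consider the open sets
\begin{align*}
U_0&:=\big\{(\xi,y)\bigm|\big|\xi-\tfrac{12}{13}\big|<\tfrac1{20},\
\big|\norm{y}-\tfrac5{13}\big|<\tfrac1{20}\big\},\\
U_j&:=\big\{x\in X_j\bigm|\scal{x}{f_j}>\tfrac12\big\}\qquad(j\geq1).
\end{align*}
Since $f_j\in U_j$, it suffices to prove by induction that
\begin{equation}\label{e:ind}
g_j\gtrsim\lambda^{-1}\big(\lambda^{-\beta}/\Lambda\big)^{j+1}
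\quad\text{uniformly on $U_j$.}
\end{equation}

Let $j=0$. We repeat the following round as long as $\xi$ and $\norm{y}$ are
within $\frac1{10}$ of $\frac{12}{13}$ and $\frac5{13}$, respectively. First use
Proposition~\ref{p:rotate} with $y_3'=2\delta$. For small $\lambda$, the point
reached satisfies $\xi\geq\norm{y}$ and $\delta\leq y_3\leq3\delta$. Then apply
$R_{K,2-\lambda}$ exactly $\lceil1/\lambda\rceil$ times. Each application
multiplies $y_3$ by $\lambda-1$, keeps the other coordinates, and makes a step
of length at least $\delta/4$. So a round contributes
$\gtrsim\delta^\gamma/\lambda$ to the sum and changes $\xi$ and $\norm{y}$ by
$O(\lambda\Lambda+\delta^2)=O(\lambda\Lambda)$. From any point of $U_0$, we can
therefore perform $\gtrsim1/(\lambda\Lambda)$ rounds. This proves \eqref{e:ind}
for $j=0$.

Let $j\geq1$. We use Lemma~\ref{l:return} with $u=f_j$ and
$\cC'=\{C\oplus\RR f_j\mid C\in\cC_{j-1}\}$. By part~(i), it is enough to
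estimate $g_j(f_j)$. The reflection $s_i$ in $(f_i-f_{i-1})^\perp$ exchanges
$f_{i-1}$ and $f_i$, and it fixes $z:=\frac1{13}(0,0,12,5)\in X_0$. We move in
three stages:
\[
f_j\ \longrightarrow\ f_0\ \longrightarrow\ f_0+\delta z\ \longrightarrow\
f_j+\delta z.
\]
The first and third stages use \eqref{e:shadow} for $s_1\cdots s_j$ and its
inverse. The second uses Proposition~\ref{p:rotate}; here the $y$-part of
$f_0+\delta z$ has norm $\frac5{13}+O(\lambda)$. All maps involved are
nonexpansive, so the errors add up to $O(\lambda\Lambda)$. We thus reach a point
$\rho f_j+v$ with $v\in X_{j-1}$, $1-\rho\lesssim\lambda\Lambda$, and
$v/\delta\to z$ as $\lambda\downarrow0$. For small $\lambda$ we have $v\neq0$,
and so $0\leq\rho<1$. Lemma~\ref{l:return}(ii) gives
\[
g_j(f_j)\gtrsim\frac{\delta^\gamma}{\lambda\Lambda}\,g_{j-1}(v/\delta)
=\frac{\lambda^{-\beta}}{\Lambda}\,g_{j-1}(v/\delta).
\]
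Finally, $z':=R_{K,2}z=\frac1{13}(12,0,0,-5)$ lies in $U_0$, and
\[
\scal{s_{j-1}\cdots s_1z'}{f_{j-1}}=\scal{z'}{f_0}=\tfrac{144}{169}>\tfrac12.
\]
Hence a fixed product of reflectors of $\cC_{j-1}$ maps $z$ into the open set
$U_{j-1}$. By \eqref{e:shadow}, for small $\lambda$ some $\lambda$-orbit of
$\cC_{j-1}$ leads from $v/\delta$ into $U_{j-1}$. The induction hypothesis now
yields \eqref{e:ind}.
\end{proof}

Only one member of $\cC_{m-2}$ is not a subspace. The last result shows that
this member is needed.

\begin{proposition}[rational subspaces are never extremal]\label{p:rational}
If $\cC$ consists of $m\geq2$ rational linear subspaces of $\RR^d$, then
$e_\gamma(\cC)<1+(m-1)\beta$.
\end{proposition}
\begin{proof}
We show that $A_\cC(\lambda)\lesssim\lambda^{-1-(m-1)\beta+\varepsilon}$ for some
$\varepsilon>0$. By Proposition~\ref{p:rec} and induction, we may assume that
$\cC=\{L_1,L_2\}$. Then $\RR^d$ is an orthogonal sum of lines and planes that
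are invariant under both projectors, and on each of the planes these act as the
projectors onto two lines at an angle $\theta\in\left]0,\pi/2\right[$ (see
\cite{Halmos}). Both $d_n^2$ and $\ell_n$ are additive over the summands. As
$\gamma<2$, it follows that $A_\cC$ is at most the sum of the corresponding
constants of the summands.

A one-dimensional summand contributes $O(1/\lambda)$. For a plane $V$, the number
$\cos^2\theta$ is an eigenvalue of the rational matrix $P_{L_1}P_{L_2}P_{L_1}$,
so $\exp(\mathrm{i}\theta)$ is algebraic. By Baker's theorem on linear forms in
logarithms \cite[Theorem~3.1]{Baker}, $\theta/\pi$ is either rational or has a
finite irrationality exponent. In both cases $\omega(V)<\beta$, and
Corollary~\ref{c:hyperupper} finishes the proof.
\end{proof}

\begin{remark}
We have not determined the correct power of the logarithm in
Theorem~\ref{t:cones}. We also have no analogue of formula \eqref{e:main} for an
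individual collection of general subspaces or polyhedral cones.
\end{remark}

\end{document}
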